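# HIGH ORDER HALLEY TYPE DIRECTIONS: QUADRATIC AND QUASI-POLYNOMIAL BOUNDS FOR THE MAXIMAL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract:** The high order Halley type directions of Kchouk and Dussault are built from two kinds of linear systems. Chebyshev systems keep the matrix $\nabla F(x)$, and Halley systems keep the right-hand side $-F(x)$. We ask for the largest local convergence order $N(s)$ that $s$ such systems can give. The coefficients are constants, derivatives of any order may be used, and the order must hold at regular roots in every dimension. Chebyshev systems alone give exactly $s+1$, while unrestricted linear systems reach $2^s$. We prove that
$$s^2/49<N(s)<49\,s^{1+\log_2 s}.$$
The upper bound already holds for the local minimization of cubic polynomials. We do not determine the exact growth of $N(s)$, but we show that its growth exponent, finite or not, is one plus that of Halley systems used alone on quadratic equations.

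**AMS Subject Classification:** 49M15, 65H10

**Key Words:** Newton's method, Halley type directions, order barrier, binary trees

## 1. Introduction

Newton's method for an equation $F(x)=0$, or for $\min f(x)$ with $F=\nabla f$, obtains order two from one linear system. The methods of Chebyshev and Halley obtain order three from a second system. Chebyshev's method changes the right-hand side, and Halley's method changes the matrix. Kchouk and Dussault [8] made these two operations into a recursive definition, that of the high order Halley type (HoH) directions. They compared the two resulting families and favoured the first, because it needs a single factorization.

Their definition also lets each kind of system use the results of the other. What it excludes is changing both sides of the same system, as a second Newton step would. How much order is lost by this restriction?

We show that the answer is of intermediate size. With $s$ systems, constant coefficients and enough derivatives, the order at a regular root can exceed $s^2/49$. No such scheme reaches order $49\,s^{1+\log_2s}$ in every dimension. To our knowledge, the orders of all published HoH directions grow at most linearly with $s$, and no earlier bound excludes exponential growth.

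Section 2 recalls earlier work and the algebra of trees. Section 3 presents the new directions, their convergence, the order barrier and the role of the number of factorizations. Section 4 describes the gap that remains.

## 2. Preliminaries

Throughout, $F:\mathbb R^n\to\mathbb R^n$ is $C^\infty$ near a regular root $x^*$, so that $F(x^*)=0$ and $\nabla F(x^*)$ is invertible. We put $h=\|x-x^*\|$. Written without an argument, $F$ and $\nabla^rF$ are evaluated at the current point $x$.

### 2.1. Newton's Method

Newton's direction solves $F+\nabla F\,d_N=0$. Consider the Taylor polynomial
$$T(y)=\sum_{r=0}^p\frac1{r!}\nabla^rF\,y^r.$$
If $p\ge2^s-1$, then $s$ Newton steps on $T$ give order $2^s$ using only derivatives at $x$. The barrier proved below is therefore not caused by a lack of information. In this it differs from the bounds of Traub [14] and Castro Marín [3], which count evaluations. Brent [1] studied how often a matrix should be reused, measuring efficiency by the logarithm of the order per unit of work.

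### 2.2. The Halley Methods Family

The directions of Chebyshev and Halley solve
$$F+\nabla F\,d_C+\tfrac12\nabla^2F\,d_Nd_N=0,\qquad F+\nabla F\,d_H+\tfrac12\nabla^2F\,d_Hd_N=0.$$
The SuperHalley method also has order three, and it has order four on quadratic equations [7]. In [8] all three are written as HoH directions, and further HoH directions are shown to have order four in the scalar case. The paper [9] combines Chebyshev's method with Shamanskii's reuse of the Jacobian. An implementation of a Halley method by automatic differentiation is given in [13].

### 2.3. Extrapolations and Runge–Kutta Iterations

Dussault's extrapolations [5] reach order $s+1$ with $s$ systems that share the matrix $\nabla F(x)$.

Systems that share the right-hand side arise when an explicit Runge–Kutta method is applied to $\dot y=-\nabla F(x+y)^{-1}F(x)$. Suzuki [12], who names these iterations after Sand, shows that Runge–Kutta order $r$ corresponds to convergence order $r+1$. This is again at most $s+1$ for $s$ stages.

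### 2.4. Trees

Expansions indexed by trees are classical for Runge–Kutta methods [2], and have been used for Newton's method in [4], [10]. We need only binary trees.

A *tree* is either a symbol $v$, of degree $|v|=1$, or an unordered product $\sigma\tau$ of two trees, of degree $|\sigma|+|\tau|$. Let $\mathcal A$ be the space of formal series of trees with real coefficients. Its product is commutative and not associative. We write $\nu(a)$ for the lowest degree occurring in $a$, with $\nu(0)=\infty$, and we put $\mathcal A_{>K}=\{a:\nu(a)>K\}$.

For $c\in\mathbb R$ and $u\in\mathcal A$, the equations
$$\boxed{\omega_c=cv+\tfrac12\omega_c^2,\qquad \varphi(u)=v+u\,\varphi(u)}$$
have unique solutions, found degree by degree. We put $\omega=\omega_1$ and note that $\omega_0=0$. Subtracting the equations for $\varphi(u)$ and $\varphi(u')$ gives
$$\nu(\varphi(u)-\varphi(u'))\ge\nu(u-u')+1.\tag{1}$$

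## 3. The Maximal Order of Halley Type Directions

### 3.1. Notations

We restate the definition of [8] so that the systems can be counted.

**Definition 1.** A *scheme* with $s$ systems computes $d_1,\dots,d_s$ in turn. For some $p\ge2$, each $d_i$ solves a system of one of the types
$$\boxed{F+\nabla F\,d_i+\sum_{r=2}^p\frac1{r!}\nabla^rF\,y_{r,1}y_{r,2}\cdots y_{r,r}=0}\tag{C}$$
$$\boxed{F+\nabla F\,d_i+\sum_{r=2}^p\frac1{r!}\nabla^rF\,d_i\,y_{r,2}\cdots y_{r,r}=0}\tag{H}$$
The vectors $y_{r,l}$ are chosen anew for each $i$, as linear combinations of $d_1,\dots,d_{i-1}$. The output $d$ is a linear combination of $d_1,\dots,d_s$. All coefficients are real constants, independent of $F$, $x$ and $n$.

The scheme has *order at least* $q$, an integer, if $x+d-x^*=\mathcal O(h^q)$ for every $n$, every $F$ and every regular root.

Always $d_1=d_N$, which may be counted as either type. For $x$ near $x^*$, all the matrices are $\nabla F+\mathcal O(h)$ and all the directions are $\mathcal O(h)$. We study three suprema:

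- $N(s)$ is the largest order of a scheme with $s$ systems;
- $N(s,m)$ is the largest order when at most $m$ of the $s$ systems have type (H);
- $Q(m)$ is the largest order *on quadratic maps* $F$ of a scheme with $m$ systems, all of type (H).

They are nondecreasing, since unused systems can be added. The empty scheme has output $0$, so $Q(0)=1$.

**Remark 1.** Suppose that $d$ has order at least $q$, and take $p\ge q$. The system (C) with every $y_{r,l}=d$ has the solution $d-\nabla F^{-1}T(d)$. This has order at least $q+1$, because $T(d)=\nabla F\,(x+d-x^*)+\mathcal O(h^{q+1})$. Hence $N(s,0)\ge s+1$. It also follows that requiring the output to be the last direction $d_s$ costs at most one more system.

When $F$ is quadratic, put $v=d_N$ and $ab=-\nabla F^{-1}\nabla^2F\,ab$. The equation $F(x+y)=0$ becomes $y=v+\frac12y^2$, and the systems become
$$d_i=v+a_ib_i\quad\text{for (C)},\qquad d_i=\varphi(u_i)\quad\text{for (H)}.\tag{2}$$
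Here $a_i,b_i,u_i\in E_{i-1}$, where $E_i=\operatorname{span}(d_1,\dots,d_i)$ and $E_0=\{0\}$.

Reading (2) in $\mathcal A$ gives the *formal scheme*. Its *formal order* is $\nu(d-\omega)$. Let $M(s)$ be the supremum of the formal orders of schemes with $s$ systems.

**Proposition 1.** *For a scheme and an integer $q$, the following are equivalent.*

*(a) The formal order is at least $q$.*

*(b) The order is at least $q$ on all quadratic maps.*

*(c) The order is at least $q$ whenever $F=\nabla f$, where $f$ is a polynomial of degree at most three and $\nabla^2f(x^*)$ is positive definite.*

*Proof.* Evaluate the trees at a vector $v\in\mathbb R^n$, using a symmetric bilinear product $\Pi$. A tree of degree $r$ has norm at most $\|\Pi\|^{r-1}\|v\|^r$. Compare with the scalar equations in which all coefficients are replaced by their absolute values. This shows that the series for $\omega$ and the $d_i$ converge when $\|\Pi\|\|v\|$ is small. Their sums are the small solution of $y=v+\frac12\Pi(y,y)$ and the directions (2).

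Let $\mu$ be the formal order. If $\mu=\infty$, all three statements hold. Otherwise let $\varepsilon\ne0$ be the part of degree $\mu$ of $d-\omega$. Then
$$d-\omega=\varepsilon(v,\Pi)+\mathcal O(\|v\|^{\mu+1}),\quad\text{uniformly for bounded }\Pi.\tag{3}$$
So (a) implies (b), and clearly (b) implies (c).

Assume (c), and suppose that $\mu<q$. Put $S=\nabla^2f(x^*)$ and $\Gamma=\nabla^3f$. At $x=x^*-ty$ we have $v=ty+\mathcal O(t^2)$ and $\Pi=-S^{-1}\Gamma+\mathcal O(t)$. By (3),
$$\varepsilon(y,-S^{-1}\Gamma)=0$$
for all $y$, all symmetric tensors $\Gamma$ and all positive definite $S$. This identity is rational in $S$, so it holds for every invertible symmetric $S$.

Give the finite-dimensional algebra $V=\mathcal A/\mathcal A_{>\mu}$ an inner product, and take $f(a,b)=\langle b,a-\frac12a^2\rangle$ on $V\times V$. At the origin, $S(a,b)=(b,a)$, and the product $-S^{-1}\Gamma$ of $(a,0)$ and $(a',0)$ is $(aa',0)$. The identity at $y=(v,0)$ now says that $\varepsilon=0$ in $V$, a contradiction. □

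Consequently $N(s)\le M(s)$. Also, $Q(m)$ is the largest formal order of $m$ systems of type (H), and
$$m+1\le Q(m)\le M(m).\tag{4}$$
For the first inequality, take $d_0=0$ and $d_i=\varphi(d_{i-1}/2)$, and use (1) with $\omega=\varphi(\omega/2)$.

### 3.2. New Directions

Let $w$ be the output of a scheme of order at least $q\ge2$, and take $p\ge2q-1$. A Newton step on $T$ would double the order. It solves
$$A\delta=-T(w),\qquad A=\nabla T(w),$$
which has neither type (C) nor type (H). We simulate it by splitting $w$ into two parts. One part is very small, and its effect on $A$ is handled by a short Neumann series. The other is a combination of Halley directions, and its effect is handled by perturbing those directions.

Define the symmetric bilinear maps
$$B[a,b]=\sum_{r=2}^p\frac r{r!}\nabla^rF\,w^{r-2}ab,\qquad G[a,b]=\sum_{r=2}^p\frac{2(r-1)}{r!}\nabla^rF\,w^{r-2}ab.$$
Comparing coefficients gives
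$$A=\nabla F+B[w,\cdot],\qquad T(w)=F+Aw-\tfrac12G[w,w].\tag{5}$$

Fix an auxiliary scheme with $m\ge1$ systems of type (H) and formal order at least $\mu$. In the form (2), write its directions as $k_j=\varphi(\sum_{l<j}\alpha_{jl}k_l)$ and its output as $\sum_j\beta_jk_j$. Put $L=\lceil q/\mu\rceil$.

**Forward sweep.** For $j=1,\dots,m$, put $u_j=\sum_{l<j}\alpha_{jl}k_l$ and solve
$$\boxed{F+(A-G[u_j,\cdot])\,k_j=0}\tag{6}$$
Then put $z=w-\sum_j\beta_jk_j$.

**Neumann series.** Compute
$$\boxed{t_1=-\nabla F^{-1}T(w),\qquad t_{l+1}=-\nabla F^{-1}B[z,t_l]\quad(1\le l<L)}\tag{7}$$
Then put $y=t_1+\dots+t_L$.

**Backward sweep.** For $j=m,\dots,1$, put $c_j=\sum_{l>j}\alpha_{lj}g_l$, solve
$$\boxed{F+\bigl(A-G[u_j,\cdot]+\beta_jB[y,\cdot]+G[c_j,\cdot]\bigr)\,\tilde k_j=0}\tag{8}$$
and put $g_j=\tilde k_j-k_j$.

The new output is
$$\boxed{w^+=w+y+g_1+\dots+g_m}$$

The backward sweep uses the transposed coefficients $\alpha_{lj}$. This device comes from reverse automatic differentiation [6] and adjoint Runge–Kutta methods [11].

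**Proposition 2.** *The vector $w^+$ is the output of a scheme obtained by adding $2m$ systems of type (H) and $L$ systems of type (C) to the scheme for $w$.*

*Proof.* Call a vector *known* if it is a constant linear combination of the directions already computed. By (5), each system (6) or (8) has the form
$$F+(\nabla F+B[a,\cdot]+G[b,\cdot])\,d=0$$
with $a$ and $b$ known. Its term containing $\nabla^rF$ is
$$\frac1{r!}\nabla^rF\,d\,w^{r-2}\bigl(ra+2(r-1)b\bigr),$$
so it has type (H).

By Remark 1, $w+t_1$ solves a system of type (C). The vector $d=d_N+t_{l+1}$ solves
$$F+\nabla F\,d+\sum_{r=2}^p\frac1{r!}\nabla^rF\,w^{r-2}(rz)\,t_l=0,$$
which also has type (C). Since $w$ and $d_N$ are known, each $t_l$ is known after one system. □

### 3.3. Convergence

#### 3.3.1. A Quadratic Lower Bound

**Proposition 3.** *The direction $w^+$ has order at least $2q$.*

*Proof.* The maps $B$ and $G$ are bounded, $A=\nabla F+\mathcal O(h)$, and
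$$T(w)=F(x+w)+\mathcal O(h^{p+1})=\mathcal O(h^q).$$

The forward sweep is the auxiliary scheme applied at $u=0$ to the quadratic map
$$P(u)=F+Au-\tfrac12G[u,u].$$
Its data are $v=-A^{-1}F=\mathcal O(h)$ and the bounded product $A^{-1}G$. By (3), $\sum_j\beta_jk_j$ is within $\mathcal O(h^\mu)$ of the small root $u^*$ of $P$. By (5),
$$\bigl(A-\tfrac12G[w+u^*,\cdot]\bigr)(w-u^*)=P(w)=T(w),$$
so $w-u^*=\mathcal O(h^q)$. Hence $z=\mathcal O(h^{\mu'})$, where $\mu'=\min(\mu,q)$. Note that $L\mu'\ge q$.

From (7) we get $t_l=\mathcal O(h^{q+(l-1)\mu'})$ and $y=\mathcal O(h^q)$. The sum defining $y$ telescopes:
$$T(w)+\nabla F\,y+B[z,y]=B[z,t_L]=\mathcal O(h^{2q}).$$
Since $w=z+\sum_j\beta_jk_j$, the first identity in (5) gives
$$T(w)+Ay=\sum_j\beta_jB[k_j,y]+\mathcal O(h^{2q}).\tag{9}$$

Subtracting (6) from (8), we obtain
$$(A-G[u_j,\cdot])\,g_j=-\beta_jB[y,\tilde k_j]-G[c_j,\tilde k_j].$$
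Downward induction on $j$ shows that $g_j=\mathcal O(h^{q+1})$. Replacing $\tilde k_j$ by $k_j$ on the right therefore makes an error $\mathcal O(h^{2q+1})$. Now sum over $j$. The terms containing $G$ cancel, because
$$\sum_jG[u_j,g_j]=\sum_{l<j}\alpha_{jl}G[k_l,g_j]=\sum_lG[c_l,k_l].$$
There remains
$$A\sum_jg_j=-\sum_j\beta_jB[y,k_j]+\mathcal O(h^{2q+1}).\tag{10}$$

Put $\delta=w^+-w=\mathcal O(h^q)$. Adding (9) and (10) gives $T(w)+A\delta=\mathcal O(h^{2q})$. Thus
$$F(x+w^+)=T(w)+A\delta+\mathcal O(\|\delta\|^2+h^{p+1})=\mathcal O(h^{2q}).$$
As $x^*$ is regular, $x+w^+-x^*=\mathcal O(h^{2q})$. □

**Theorem 1.** *For every integer $N\ge2$ there is a scheme of order at least $N$ with at most $7\sqrt{N-1}$ systems. It has rational coefficients and uses derivatives of $F$ of order at most $N$. In particular, for every $s\ge1$,*
$$\boxed{N(s)>s^2/49}$$

*Proof.* We use induction on $N$. If $N\le50$, Remark 1 gives a scheme with $N-1\le7\sqrt{N-1}$ systems.

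Let $N\ge51$ and $q=\lceil N/2\rceil$. Apply Propositions 2 and 3 to the scheme already obtained for order $q$, with $p=2q-1$. Use the auxiliary scheme from (4), with $\mu=\lceil\sqrt{q/2}\,\rceil\ge2$ and $m=\mu-1$. The number of added systems is
$$2\mu-2+\Bigl\lceil\frac q\mu\Bigr\rceil\le2\mu+\frac q\mu-1=2\sqrt{2q}+\frac2\mu\bigl(\mu-\sqrt{q/2}\bigr)^2-1\le2\sqrt{2q}.$$
We have $2q\le N+1\le1.04\,(N-1)$ and $q-1\le(N-1)/2$. The total number of systems is therefore at most
$$\Bigl(\frac7{\sqrt2}+2\sqrt{1.04}\Bigr)\sqrt{N-1}<7\sqrt{N-1}.$$

For $s\ge7$, the last assertion follows by taking $N=\lfloor s^2/49\rfloor+1$. For $s<7$ it is trivial. □

#### 3.3.2. Illustration

Table 1 starts from order 8, obtained with seven systems of type (C). Each further column applies Proposition 3 once, with $\mu=m+1$. The entries are exact counts.

| Guaranteed order | 8 | 16 | 32 | 64 | 128 | 256 | 512 | 1024 |
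|---|---|---|---|---|---|---|---|---|
| $m$ | – | 1 | 2 | 3 | 5 | 7 | 10 | 15 |
| $L$ | – | 4 | 6 | 8 | 11 | 16 | 24 | 32 |
| Systems, new directions | 7 | 13 | 23 | 37 | 58 | 88 | 132 | 194 |
| Systems, type (C) alone | 7 | 15 | 31 | 63 | 127 | 255 | 511 | 1023 |

Table 1: Number of linear systems used for a given order

### 3.4. An Order Barrier

When $F$ is quadratic, the matrices in (6) are the Jacobians at the points $x+w-u_j$. The sweep (6) thus starts near the root and finds its way back to $x$. We shall see that every scheme of very high order must contain such a return path. In this subsection all computations take place in $\mathcal A$.

#### 3.4.1. Reverse Chains

**Definition 2.** A *reverse chain* of length $j$ is a sequence $e_1,\dots,e_j$ with
$$e_l=\varphi(\omega+y_l),\qquad y_l\in\operatorname{span}(e_1,\dots,e_{l-1}).$$

**Proposition 4.** *(a) If $W$ is spanned by a reverse chain of length at most $j$, then $\nu(\omega+y)\le Q(j)$ for all $y\in W$.*

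*(b) For every formal scheme and every $c\ne0$, we have $\nu(y-\omega_c)\le M(i)$ for all $y\in E_i$.*

*Proof.* (a) Let $R$ be the inverse of the map $a\mapsto a-\omega a$. Define $\Theta$ on trees by
$$\Theta v=-Rv,\qquad\Theta(\sigma\tau)=R\bigl((\Theta\sigma)(\Theta\tau)\bigr).$$
Then $\Theta\tau=(-1)^{|\tau|}\tau$ plus terms of higher degree. So $\Theta$ extends to a linear bijection of $\mathcal A$ which preserves $\nu$, and the product rule extends to all series.

The series $\Theta\omega$ is the unique solution of $a-\omega a=-v+\frac12a^2$. Since $-\omega$ solves this equation, $\Theta\omega=-\omega$. Similarly, $\Theta\varphi(u)$ solves $a-\omega a=-v+(\Theta u)a$, so
$$\Theta\varphi(u)=-\varphi(\omega+\Theta u).$$
It follows that the series $-\Theta^{-1}e_l=\varphi(\Theta^{-1}y_l)$ form a formal scheme of type (H). For $y\in W$, the series $d=\Theta^{-1}y$ is a possible output of this scheme, and $\omega+y=\Theta(d-\omega)$.

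(b) Let $\rho$ be the automorphism of $\mathcal A$ which multiplies each tree $\tau$ by $c^{-|\tau|}$. Then $\rho\omega_c=\omega$. By (2), the series $c\,\rho d_1,\dots,c\,\rho d_i$ again form a formal scheme, and $\rho y$ lies in their span. Finally, $\rho$ preserves $\nu$. □

A linear form $\xi$ on $\mathcal A$ has *weight at most* $K$ if it vanishes on $\mathcal A_{>K}$. For such a form, define
$$\partial_\xi v=0,\qquad\partial_\xi(\sigma\tau)=\xi(\sigma)\tau+\xi(\tau)\sigma.$$
This is well defined, because a tree other than $v$ determines its two factors. The operator lowers degrees by at most $K$, so it extends to series. It satisfies
$$\partial_\xi(ab)=\xi(a)b+\xi(b)a,\qquad\nu(\partial_\xi a)\ge\nu(a)-K.\tag{11}$$
In particular,
$$\partial_\xi\omega=\xi(\omega)\,\omega,\qquad\partial_\xi\varphi(u)=\xi(u)\,\varphi(u)+\xi(\varphi(u))\,u.\tag{12}$$
In a formal scheme, $(\partial_\xi-\lambda_l)d_l\in E_{l-1}$, where $\lambda_l=0$ for type (C) and $\lambda_l=\xi(u_l)$ for type (H). Every $E_l$ is therefore invariant under $\partial_\xi$.

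**Proposition 5.** *Consider a formal scheme with $i+j$ systems, where at most $m$ of the last $j$ have type (H). Let $K\ge1$ be an integer, and suppose that $\nu(d-\omega)>(j+1)K$. Then there is a reverse chain of length at most $m$ whose span $W$ satisfies*
$$\omega\in E_i+W+\mathcal A_{>K}.$$

*Proof.* Start with $I=\emptyset$. As long as there is an index $l>i$ of type (H), not in $I$, with
$$u_l-\omega\in\operatorname{span}(d_r:r\in I)+\mathcal A_{>K},$$
add one such index to $I$. When this process stops, put $U=\operatorname{span}(d_r:r\in I)$.

Take the indices in the order in which they were added, and replace these congruences by equalities. This defines a reverse chain of length $|I|\le m$. By (1) and induction, its members agree with the corresponding $d_l$ modulo $\mathcal A_{>K}$. Its span $W$ thus satisfies
$$W+\mathcal A_{>K}=U+\mathcal A_{>K}.$$

If $\omega$ belongs to this space, we are done. Otherwise, consider $\omega$ and the series $u_l-\omega$, for the indices $l>i$ of type (H) outside $I$. These are finitely many nonzero vectors of $\mathcal A/(U+\mathcal A_{>K})$, so some linear form on this quotient vanishes at none of them. After scaling, we obtain a form $\xi$ of weight at most $K$ with
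$$\xi(U)=0,\qquad\xi(\omega)=1,\qquad\lambda_l\ne1\quad(l>i,\ l\notin I).$$

For $l\in I$ we have $\xi(d_l)=0$, so (12) shows that $\partial_\xi d_l$ is a multiple of $d_l$. Hence all the spaces $E_l+U$ are invariant under $\partial_\xi$. If $l\in I$, then $E_l+U=E_{l-1}+U$. If $l\notin I$, then $\partial_\xi-\lambda_l$ maps $E_l+U$ into $E_{l-1}+U$. Put
$$\pi(t)=\prod_{l>i,\ l\notin I}(t-\lambda_l).$$
Then $\pi(\partial_\xi)d\in E_i+U$, while $\pi(\partial_\xi)\omega=\pi(1)\omega$ with $\pi(1)\ne0$. As $\deg\pi\le j$, (11) gives $\pi(\partial_\xi)(d-\omega)\in\mathcal A_{>K}$. Therefore $\omega\in E_i+U+\mathcal A_{>K}$. □

**Remark 2.** The fixed right-hand side of (H) is what makes $U$ invariant. If that side also contained a product $ab$, as in a Newton step on $T$, then $\partial_\xi d_l$ would contain the further terms $\xi(a)b+\xi(b)a$.

#### 3.4.2. A Quasi-Polynomial Upper Bound

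The space $E_i$ is built forward from $0$, and the affine space $\omega+W$ is built backward from $\omega$. The next result limits how closely they can meet. Its proof shows that if they come very close anywhere, then they come close at a point of the curve $c\mapsto\omega_c$.

**Proposition 6.** *Let $W$ be spanned by a reverse chain of length at most $j$, and suppose that $\kappa=\max(M(i),Q(j))$ is finite. Then, for every formal scheme with at least $i$ systems,*
$$\omega\notin E_i+W+\mathcal A_{>(j+1)\kappa}.$$

*Proof.* By lengthening the chain, we may assume that its length is $j$. Adjoin a new basis vector $\mathbf 1$ to $\mathcal A$. For a form $\xi$ of finite weight, define
$$D_\xi(t\mathbf 1+a)=\xi(a)\mathbf 1+\partial_\xi a\qquad(t\in\mathbb R,\ a\in\mathcal A).$$
The space $E^+=\mathbb R\mathbf 1+E_i$ is invariant under $D_\xi$. If $\xi$ has weight at most $K$ and $K'\ge K$, then $D_\xi$ maps $\mathcal A_{>K'}$ into $\mathcal A_{>K'-K}$.

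Put $W_l^+=\operatorname{span}(\mathbf 1+\omega,e_1,\dots,e_l)$. By (12),
$$D_\xi(\mathbf 1+\omega)=\xi(\omega)(\mathbf 1+\omega),\qquad D_\xi e_l=\xi(\omega+y_l)\,e_l+\xi(e_l)(\mathbf 1+\omega+y_l).$$
So each $W_l^+$ is invariant, and for $l\ge1$ the operator $D_\xi-\xi(\omega+y_l)$ maps $W_l^+$ into $W_{l-1}^+$.

Call $l\in\{0,\dots,j\}$ *good* if there is $a\in\mathcal A$ with
$$\mathbf 1+a\in W_l^+\cap\bigl(E^++\mathcal A_{>(l+1)\kappa}\bigr).$$
If the proposition is false, then $j$ is good. Take the smallest good $l$ and a corresponding $a$. We have
$$a\in\omega+W,\qquad a\in E_i+\mathcal A_{>\kappa}.\tag{13}$$

We claim that $a\equiv\omega_c$ modulo $\mathcal A_{>\kappa}$ for some $c$. If $l=0$, then $a=\omega$ and the claim holds. Let $l\ge1$, and take trees $\sigma,\tau$ with $|\sigma|+|\tau|\le\kappa$. Let $\xi$ and $\eta$ be the forms which extract the coefficients of $\sigma$ and $\tau$. Their weights are at most $|\sigma|$ and $|\tau|$. The two vectors
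$$Y=\bigl(D_\xi-\xi(\omega+y_l)\bigr)(\mathbf 1+a)\qquad\text{and}\qquad D_\eta Y$$
then lie in $W_{l-1}^+\cap(E^++\mathcal A_{>l\kappa})$.

Since $l-1$ is not good, the coefficient of $\mathbf 1$ vanishes in both vectors. For $Y$, this says that $\xi(a)=\xi(\omega+y_l)$. For $D_\eta Y$, it then says that $\eta(\partial_\xi a)=\xi(a)\eta(a)$. By (11), this is
$$\eta\bigl(\partial_\xi(a-\tfrac12a^2)\bigr)=0.$$
The form $\eta\circ\partial_\xi$ extracts the coefficient of $\sigma\tau$, multiplied by $2$ if $\sigma=\tau$. Hence $a-\frac12a^2$ contains no tree of degree between $2$ and $\kappa$. In other words, $a\equiv cv+\frac12a^2$ modulo $\mathcal A_{>\kappa}$ for some $c$. Induction on the degree gives $a\equiv\omega_c$, as claimed.

If $c=0$, then $\nu(a)>\kappa\ge Q(j)$, and the first relation in (13) contradicts Proposition 4(a). If $c\ne0$, the second relation gives $\omega_c\in E_i+\mathcal A_{>\kappa}$, which contradicts Proposition 4(b). □

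**Theorem 2.** *Suppose that a scheme with $s\ge1$ systems has order at least $q$ for $F=\nabla f$, for every polynomial $f$ of degree at most three in any number of variables, at every local minimizer with positive definite Hessian. Then $q<49\,s^{1+\log_2s}$. In particular,*
$$\boxed{N(s)<49\,s^{1+\log_2s}}$$

*Proof.* By Proposition 1, it is enough to bound $M(s)$. Apply Proposition 5 with $m=j$ and $K=(j+1)\kappa$. Its conclusion is excluded by Proposition 6. Therefore
$$M(i+j)\le(j+1)^2\max(M(i),Q(j)).$$
With $i=j$, this and (4) give $M(2j)\le(j+1)^2M(j)$.

The output of a scheme with one system is a multiple of $v$, so $M(1)=2$. Moreover,
$$\prod_{l\ge0}(1+2^{-l})\le2\cdot\tfrac32\cdot\tfrac54\cdot\exp(\tfrac14)<4.9.$$
Hence
$$M(2^r)\le2\prod_{l=0}^{r-1}(2^l+1)^2<49\cdot2^{r(r-1)}.$$
For $r=\lceil\log_2s\rceil$ we have $M(s)\le M(2^r)$ and $r(r-1)\le(1+\log_2s)\log_2s$. □

### 3.5. Per Iteration Cost

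By Theorem 2, the efficiency $\log N(s)/s$ tends to zero. For Newton's method on $T$, the same quotient is $\log2$. So no scheme valid in all dimensions can double its order again and again at the price of a bounded number of systems per doubling.

The two types of system do not have the same cost. All systems (C) share one factorization, while a system (H) in general needs its own. The following theorem separates the two counts.

**Theorem 3.** *(a) For all $s\ge1$ and $m\ge0$, we have $N(s,m)\le(s+1)Q(m)$. In particular, $N(s,0)=s+1$.*

*(b) For a sequence of integers $m_s\ge0$, the ratio $N(s,m_s)/s$ is bounded if and only if $(m_s)$ is bounded.*

*(c) With the value $+\infty$ allowed,*
$$\boxed{\limsup_{s\to\infty}\frac{\log N(s)}{\log s}=1+\limsup_{m\to\infty}\frac{\log Q(m)}{\log m}}$$

*Proof.* By (4) and the proof of Theorem 2, $Q(m)$ is finite and $\log Q(m)=\mathcal O(\log^2m)$.

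(a) By Proposition 1, it is enough to bound the formal order. If it exceeded $(s+1)Q(m)$, then Proposition 5 with $i=0$ would give $\omega\in W+\mathcal A_{>Q(m)}$. This contradicts Proposition 4(a). The case $m=0$ follows from $Q(0)=1$ and Remark 1.

(b) If $(m_s)$ is bounded, use (a). For the converse, fix $r\ge1$ and put $\mu=2^r$. Start from order $q$, obtained with $q-1$ systems (C). Double the order $r$ times, using the auxiliary scheme of (4) with $m=\mu-1$. The result has order at least $\mu q$. It uses $2r(\mu-1)$ systems (H), and its number of systems (C) is
$$q-1+\sum_{l=0}^{r-1}\lceil2^lq/\mu\rceil\le2q+r.$$
Letting $q$ grow, we get
$$\liminf_{s\to\infty}\frac{N(s,\,2r(2^r-1))}{s}\ge2^{r-1}.$$
Since $r$ is arbitrary, $N(s,m_s)/s$ is unbounded whenever $(m_s)$ is.

(c) Part (a) gives $N(s)\le(s+1)Q(s)$, which proves one inequality. For the other, let $m\ge1$, $\mu=Q(m)$ and $r=\lceil\log_2(m\mu)\rceil$. Start from Newton's direction and double the order $r-1$ times, using an auxiliary scheme with $m$ systems and formal order $\mu$. Each doubling starts from an order $q<m\mu$, so $L\le m$ and at most $3m$ systems are added. Thus
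$$N(3mr)\ge mQ(m).$$
Since $r=\mathcal O(\log^2m)$, we have $\log(3mr)/\log m\to1$, and the other inequality follows. □

**Remark 3.** These results count linear systems and factorizations, in exact arithmetic. They do not include the cost of the derivatives, and we do not claim that the directions of Section 3.2 are faster in practice than repeated Newton steps.

## 4. Research Perspectives

### 4.1. The Exact Growth

Theorems 1 and 2 leave a gap, which we have not closed. Theorem 3(c) reduces the growth exponent of $N(s)$ to a smaller problem: Halley systems alone, on quadratic equations alone. We do not know whether $Q(m)=\mathcal O(m)$. If this holds, then $N(s)$ lies between two constant multiples of $s^2$, and the directions of Section 3.2 are optimal up to a constant factor. Conversely, an exponent larger than two for $N(s)$ requires an exponent larger than one for $Q(m)$.

### 4.2. Fixed Dimension and Adaptive Coefficients

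The dimension of the test problem in Proposition 1 grows with the order, and the coefficients in Definition 1 are constants. Our barrier therefore says nothing about a fixed dimension, or about coefficients computed from inner products of the directions. Theorem 1 remains valid in both settings.

In conclusion, the two families of [8] are worth studying together. Chebyshev systems alone gain exactly one order each. Placed between two sweeps of $m$ Halley systems, they can gain $m+1$ orders each until the order has doubled, and this yields quadratic growth. Yet no constant-coefficient arrangement of the two kinds of system recovers the exponential growth of Newton's method in all dimensions.

## References

[1] R.P. Brent, Some efficient algorithms for solving systems of nonlinear equations, *SIAM J. Numer. Anal.*, **10**, No. 2 (1973), 327-344.

[2] J.C. Butcher, An algebraic theory of integration methods, *Math. Comp.*, **26** (1972), 79-106.

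[3] R.A. Castro Marín, Proof of the Cordero-Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801 (2026).

[4] M. DeFranco, Multi-point variants of the Newton-Raphson-Simpson method arising from organizing a formal zero according to a function $\phi$, arXiv:2608.12384 (2026).

[5] J.-P. Dussault, High-order Newton-penalty algorithms, *J. Comput. Appl. Math.*, **182**, No. 1 (2005), 117-133.

[6] A. Griewank, A. Walther, *Evaluating Derivatives: Principles and Techniques of Algorithmic Differentiation*, SIAM, Philadelphia (2008).

[7] J.M. Gutiérrez, M.A. Hernández, An acceleration of Newton's method: Super-Halley method, *Appl. Math. Comput.*, **117** (2001), 223-239.

[8] B. Kchouk, J.-P. Dussault, High order Halley type directions, *Int. J. Pure Appl. Math.*, **78**, No. 6 (2012), 815-830.

[9] B. Kchouk, J.-P. Dussault, A new family of high order directions for unconstrained optimization inspired by Chebyshev and Shamanskii methods, *Optimization Online* (2011).

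[10] C. Pivoteau, B. Salvy, M. Soria, Algorithms for combinatorial systems: Well-founded systems and Newton iterations, arXiv:1109.2688 (2011).

[11] J.M. Sanz-Serna, Symplectic Runge-Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more, *SIAM Review*, **58** (2016), 3-33.

[12] C. Suzuki, General theory of Sand-RK methods for nonlinear equations (in Japanese), *RIMS Kôkyûroku*, No. 2005.

[13] S. Tan, K. Miao, A. Edelman, C. Rackauckas, Scalable higher-order nonlinear solvers via higher-order automatic differentiation, arXiv:2501.16895 (2025).

[14] J.F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, Englewood Cliffs (1964).
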